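# Differential Privacy and Byzantine Resilience in SGD: One Inequality for Both Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a shorter proof of the main theorem of Guerraoui, Gupta, Pinot, Rouault and Stephan (PODC 2021). The theorem concerns distributed stochastic gradient descent (SGD) with both differential privacy (DP) and $(\alpha,f)$-Byzantine resilience. For strongly convex costs, it identifies the training error as $\Theta\big(d\log(1/\delta)/(Tb^2\epsilon^2)\big)$. The original proof joins a descent argument for the upper bound to a statistical argument, based on the Cramér–Rao inequality, for the lower bound. We show that the second argument is unnecessary: one telescoping inequality gives the upper bound, and its equality case gives the lower bound. A separate short argument extends the lower bound to every aggregation rule.

**Keywords:** differential privacy, Byzantine resilience, SGD, lower bounds.

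## 1 Introduction

When training data is spread over many machines, a model is commonly learned by distributed SGD. Workers compute gradients on their own samples, and a server merges these gradients into an update. Two things can go wrong in this exchange.

**Byzantine Gradients.** Faulty or malicious workers can submit any vector they like. The server therefore merges its inputs with a robust *gradient aggregation rule* (GAR). The $(\alpha,f)$-Byzantine resilience of Blanchard et al. [3] asks that the output have controlled moments and, on average, correlate with the true gradient.

**Data Privacy.** A gradient carries information about the samples behind it. To hide them from the server, a worker can add Gaussian noise to each coordinate [6]. The total variance of this noise is proportional to the number $d$ of model parameters.

**Problem Statement.** Guerraoui et al. [7, Theorem 1] determined the error of SGD when both defenses are used on a strongly convex cost.

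**Theorem (Informal).** *After $T$ steps with batch size $b$ and per-step privacy budget $(\epsilon,\delta)$, the worst-case error of Byzantine-resilient SGD is of order $\frac{d\log(1/\delta)}{Tb^2\epsilon^2}$.*

Their proof has two unrelated halves. The upper bound comes from a descent recursion, solved by induction. For the lower bound, they choose a quadratic cost and an idealized GAR, reduce training to the estimation of a Gaussian mean, and invoke the Cramér–Rao inequality. We ask whether one elementary argument can do both jobs.

**Contributions.** In Section 3 we bound the one-step growth of $t^2$ times the error. Summing over $t$ gives the upper bound. On the quadratic example every estimate used is an equality, so the same sum gives the error exactly. This recovers the constants of [7] on both sides, with no reduction to estimation and no result from statistics.

The upper-bound computation is standard, and the weight $t^2$ is taken from Karimi et al. [10]. The simplification is that the lower bound no longer needs an argument of its own. This also closes a gap: the form of the Cramér–Rao inequality used in [7] requires an unbiased estimator, which is not checked there.

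Section 4 and the appendices are complements that the main proof does not use. They extend the lower bound to all GARs, justify our reading of the statement, and remove the bounded-gradient assumption.

## 2 Background

### 2.1 The Distributed SGD Model

The cost is $Q(w)=\mathbb E_{x\sim\mathcal D}[Q(w,x)]$ for $w\in\mathbb R^d$, and $\nabla Q(w,x)$ is an unbiased estimate of $\nabla Q(w)$. There are $n$ workers, of which at most $f<n$ are Byzantine. Starting from a fixed point $w_1$, the server receives vectors $o_t^{(1)},\dots,o_t^{(n)}$ in step $t$ and sets

$$
w_{t+1}=w_t-\gamma_tF_t,\qquad F_t=F\big(o_t^{(1)},\dots,o_t^{(n)}\big),
$$

where the GAR $F$ is a measurable map. We write

$$
g_t=\nabla Q(w_t),\qquad Q^*=\min Q,\qquad \Delta_t=\mathbb E[Q(w_t)]-Q^*.
$$

The symbol $\mathbb E_t$ denotes expectation conditional on everything before step $t$, and $o_t$ denotes the message of an honest worker.

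### 2.2 Byzantine Resilience

Let $0\le\alpha<\pi/2$ and $\kappa=1-\sin\alpha$. The rule $F$ is *$(\alpha,f)$-Byzantine resilient in step $t$* if, whatever the Byzantine workers send, the following hold almost surely:

1. $\langle \mathbb E_t[F_t],g_t\rangle\ge\kappa\|g_t\|^2>0$.
2. For $r=2,3,4$, the moment $\mathbb E_t\|F_t\|^r$ is at most a fixed linear combination of products $\mathbb E_t\|o_t\|^{r_1}\cdots\mathbb E_t\|o_t\|^{r_k}$ with $r_1+\dots+r_k=r$.

We only use $r=2$. Since $(\mathbb E_t\|o_t\|)^2\le \mathbb E_t\|o_t\|^2$, there is a constant $c$, which we may take to be at least $\kappa^2$, such that

$$
\mathbb E\langle F_t,g_t\rangle\ge\kappa\,\mathbb E\|g_t\|^2,
\qquad
\mathbb E\|F_t\|^2\le c\,\mathbb E\|o_t\|^2. \tag{1}
$$

### 2.3 Differential Privacy

In each step, each honest worker draws fresh independent samples $x_1,\dots,x_b\sim\mathcal D$ and fresh independent noise $y\sim\mathcal N(0,s^2I_d)$. It sends

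$$
o_t=\frac1b\sum_{j=1}^b\nabla Q(w_t,x_j)+y,
\qquad
s^2=\frac{8G_{\max}^2\log(1.25/\delta)}{b^2\epsilon^2}. \tag{2}
$$

For $(\epsilon,\delta)\in(0,1)^2$, this is the Gaussian mechanism calibrated for sample gradients of norm at most $G_{\max}$ [6]. As in [7], privacy enters the error analysis only through the value of $s$.

## 3 Byzantine Resilience and DP Together: The Strongly Convex Case

We work under four assumptions.

**Assumption 1 (Bounded norm).** $\mathbb E\|g_t\|^2\le B^2$ for $1\le t\le T$.

**Assumption 2 (Strong convexity).** For some $\lambda>0$ and all $w,w'$, we have $\langle w-w',\nabla Q(w)-\nabla Q(w')\rangle\ge\lambda\|w-w'\|^2$.

**Assumption 3 (Lipschitz gradient).** For all $w,w'$, we have $\|\nabla Q(w)-\nabla Q(w')\|\le\mu\|w-w'\|$.

**Assumption 4 (Bounded variance).** For all $w$, we have $\mathbb E_x\|\nabla Q(w,x)-\nabla Q(w)\|^2\le\sigma^2$.

Assumptions 2–4 are those of [7]. Its first assumption is $\|g_t\|\le G_{\max}$, which implies ours with $B=G_{\max}$.

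We record the usual consequences. Integrating Assumptions 2 and 3 along a segment gives

$$
\frac\lambda2\|u\|^2\le Q(w+u)-Q(w)-\langle\nabla Q(w),u\rangle\le\frac\mu2\|u\|^2. \tag{3}
$$

Adding $\langle\nabla Q(w),u\rangle$ throughout and minimizing over $u$ gives

$$
2\lambda\,(Q(w)-Q^*)\le\|\nabla Q(w)\|^2\le2\mu\,(Q(w)-Q^*). \tag{4}
$$

Finally, variances of independent vectors add, so (2) and Assumption 4 give

$$
\mathbb E\|o_t\|^2\le v+\mathbb E\|g_t\|^2,\qquad\text{where } v=\frac{\sigma^2}{b}+ds^2. \tag{5}
$$

**Theorem 1** (Guerraoui et al. [7]). *Let $\gamma_t=\frac1{\lambda\kappa t}$ and $K=\frac{\mu c}{2\lambda^2\kappa^2}$.*

*(a) If Assumptions 1–4 hold and $F$ is $(\alpha,f)$-Byzantine resilient in steps $1$ to $T$, then*

$$
\Delta_{T+1}\le \frac{K\,(v+B^2)}{T}.
$$

*For $T\ge2$, the denominator can be replaced by $T+1$.*

*(b) For all values of the parameters, there are a cost, a starting point and a GAR that, for every $T\ge1$, satisfy the hypotheses of (a) with $B^2=G_{\max}^2+v$ and have*

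$$
\Delta_{T+1}=\frac{v}{2\lambda T}.
$$

*In particular, regard $\lambda,\mu,\alpha,c,G_{\max}$ as constants, and suppose that $\sigma^2/b+G_{\max}^2=O(ds^2)$ and $\delta\le4/5$. Then the worst-case error under the hypotheses of (a), with $B^2=G_{\max}^2+v$, is*

$$
\Theta\left(\frac{d\log(1/\delta)}{Tb^2\epsilon^2}\right).
$$

**Proof.** Assumption 1, (1), (4) and (5) make the expectations below finite. Apply the upper estimate in (3) with $w=w_t$ and $u=-F_t/(\lambda\kappa t)$, take expectations, and multiply by $t^2$:

$$
t^2\Delta_{t+1}\le t^2\Delta_t-\frac{t}{\lambda\kappa}\,\mathbb E\langle F_t,g_t\rangle+\frac{\mu}{2\lambda^2\kappa^2}\,\mathbb E\|F_t\|^2. \tag{6}
$$

By (1) and (4), $\mathbb E\langle F_t,g_t\rangle\ge2\lambda\kappa\Delta_t$. Bounding the last term by (1) and (5), we obtain

$$
\boxed{\;t^2\Delta_{t+1}\le t(t-2)\,\Delta_t+K\big(v+\mathbb E\|g_t\|^2\big).\;} \tag{7}
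$$

**Upper bound.** Since $t(t-2)\le(t-1)^2$ and $\Delta_t\ge0$, inequality (7) gives

$$
t^2\Delta_{t+1}-(t-1)^2\Delta_t\le K(v+B^2).
$$

Summing over $t=1,\dots,T$ proves the first claim of (a). If $T\ge2$, start instead from (7) at $t=2$, where $t(t-2)=0$. Then $T^2\Delta_{T+1}\le(T-1)K(v+B^2)$, and $(T-1)/T^2\le1/(T+1)$.

**Lower bound.** Take

$$
Q(w,x)=\frac\lambda2\|w-x\|^2,\qquad
\mathcal D=\mathcal N\Big(0,\frac{\sigma^2}{\lambda^2d}I_d\Big),\qquad
F_t=\kappa\,o_t^{(1)},
$$

where worker 1 is honest and $0<\lambda\|w_1\|\le G_{\max}$. Assumptions 2–4 hold with equality for $\mu=\lambda$, and so remain true for any larger $\mu$.

The iterates after $w_1$ are nondegenerate Gaussian vectors. Hence all moments are finite, and $g_t=\lambda w_t\ne0$ almost surely. The rule is resilient because $\mathbb E_t[F_t]=\kappa g_t$ and $\|F_t\|=\kappa\|o_t^{(1)}\|$.

With $\mu=\lambda$ and $c=\kappa^2$, each of (1), (3), (4) and (5) is an equality, and therefore so is (7). Here $K=1/(2\lambda)$ and $K\,\mathbb E\|g_t\|^2=\Delta_t$, so (7) reads

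$$
t^2\Delta_{t+1}-(t-1)^2\Delta_t=\frac{v}{2\lambda}.
$$

Summing gives $\Delta_{T+1}=v/(2\lambda T)$. It also gives $\mathbb E\|g_{t+1}\|^2=v/t\le v$, which verifies Assumption 1 and proves (b).

For the last claim, both bounds are of order $ds^2/T$ in the stated regime. Substitute (2), and note that $\log(1/\delta)\le\log(1.25/\delta)\le2\log(1/\delta)$ for $\delta\le4/5$. ∎

**Remark 1 (Agreement with [7]).** With $B=G_{\max}$ and $T\ge2$, part (a) is the explicit upper bound of [7]. With $\lambda=1$ and $\alpha=0$, part (b) uses the example of [7], up to translation, including its idealized GAR that knows an honest worker. The lower bound stated there, $(\sigma^2/b+ds^2)/(2T)$, turns out to be the exact error.

The appendix of [7] writes the moment condition as $\mathbb E_t\|F_t\|^2\le c\max\{\mathbb E_t\|o_t\|^2,\mathbb E_t\|o_t\|\}$ and assumes $v+G_{\max}^2\ge1$. Together with $\|g_t\|\le G_{\max}$, this gives $\mathbb E\|F_t\|^2\le c(v+G_{\max}^2)$. Inserting that bound in (6) proves (a) under this convention too.

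**Remark 2 (The meaning of $\Theta$).** Our statement spells out three conventions that are implicit in the proof in [7].

- *The rate is a worst-case rate.* The upper bound holds on every instance and is matched on one. It is not matched on all of them (Appendix A).
- *The example is not subject to $\|g_t\|\le G_{\max}$.* The example of [7] has unbounded Gaussian iterates, as ours does. Under that almost sure bound, the lower bound cannot hold uniformly in $d$ and $T$ (Appendix A). Our Assumption 1 defines one class containing both the example and every instance allowed in [7].
- *Privacy noise is the leading term.* This is needed to drop $\sigma^2/b+G_{\max}^2$. Likewise, $\delta$ must stay away from $1$ to drop the factor $1.25$. Parts (a) and (b) need neither restriction.

## 4 A Lower Bound for Arbitrary GARs

Theorem 1(b) concerns one particular rule. We now show that no other rule avoids the factor $d$. The idea is to perturb the cost by one more copy of the privacy noise.

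Fix any cost satisfying Assumptions 2–4. For $\theta\in\mathbb R^d$, let

$$
Q_\theta(w,x)=Q(w,x)-\langle\theta,w\rangle .
$$

This cost satisfies the same three assumptions with the same constants. Let $\Delta_{T+1}(\theta)$ be the expected error of the algorithm on $Q_\theta$.

**Theorem 2.** *Fix any GAR, step sizes and starting point, and let all $n$ workers follow the protocol. If $\theta\sim\mathcal N(0,s^2I_d)$, then for every $T\ge1$,*

$$
\mathbb E_\theta\big[\Delta_{T+1}(\theta)\big]\ge\frac{ds^2}{2\mu\,(nT+1)}.
$$

*In particular, for each $T$ some $\theta$ has at least this error.*

**Proof.** Let $y_1,\dots,y_N$ be the $N=nT$ noise vectors. Put $y_0=\theta$, and let $\bar y$ be the average of $y_0,\dots,y_N$.

Each message is a batch gradient of $Q$ plus one of the differences $y_j-y_0$. By induction on the step, $w_{T+1}$ is a function of the data samples and these differences. The same is true of

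$$
U=\nabla Q(w_{T+1})+(\bar y-y_0).
$$

The vector $\bar y$ is jointly Gaussian with the differences and uncorrelated with them. The data samples are independent of $y_0,\dots,y_N$. Hence $\bar y$ is independent of $U$. Since $\nabla Q_\theta(w_{T+1})=U-\bar y$ and $\bar y$ is centered,

$$
\mathbb E\|\nabla Q_\theta(w_{T+1})\|^2=\mathbb E\|U\|^2+\mathbb E\|\bar y\|^2\ge\frac{ds^2}{N+1}.
$$

The right-hand inequality in (4), applied to $Q_\theta$, finishes the proof. ∎

Byzantine workers are free to follow the protocol, so the bound also holds for the worst attack. The factor $n$ cannot be removed. For plain averaging on the quadratic example with $f=\alpha=\sigma=0$, the computation in Theorem 1(b) gives error $ds^2/(2\lambda nT)$ for every $\theta$.

## 5 Related Work

The closest work is [7], from which we take the theorem, the one-step descent estimate and the quadratic example. The descent estimate follows the standard analysis of SGD; see Bottou et al. [4, Section 4]. Karimi et al. [10, Theorem 4] telescope it with quadratic weights, for slightly different step sizes. Roberts and Smyth [14] simplify the convergence theory of $(\alpha,f)$-resilient SGD for possibly non-convex costs.

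It is classical that SGD with step $1/t$ on $\frac12\|w-x\|^2$ computes a running mean; see, e.g., [9, Section 7.2]. Our equality case is a form of this fact. Nguyen, Nguyen and van Dijk [13] also avoid information-theoretic tools. They analyze the recursion on quadratics to obtain lower bounds for ordinary SGD over all step-size sequences. The conflict between bounded gradients and strong convexity is discussed in [12], and Appendix B uses a product estimate of the kind found in Bach and Moulines [2].

The proof of Theorem 2 is a version of the textbook Gaussian-prior argument for a normal mean [11]. Linear perturbations of the cost are a known route to optimization lower bounds [5, 16].

Later work on privacy with robustness changes the model. Guerraoui et al. [8] relax the condition used to certify resilience. Allouah et al. [1] obtain bounds, tight up to logarithms, when the whole transcript must be private. Xiang et al. [15] treat user-level privacy with a trusted server. The lower bounds in [1, 15] cover general private algorithms and rest on lower bounds for private mean estimation. Our argument concerns only the mechanism (2) and does not replace them.

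## 6 Concluding Remarks

Both halves of the theorem of [7] follow from inequality (7). The equality case uses only the mean and variance of the noise, so it carries over to other centered additive mechanisms, such as the Laplace mechanism.

Like the original, Theorem 1 assumes resilience in every step and does not assert that a practical GAR achieves it. Theorem 2 shows that the factor $d$ is present even without an attack. In this theorem it is therefore a cost of the privacy noise, while resilience enters through $\alpha$ and $c$.

## Appendix A. Limits of the Statement

The following proposition justifies the first two items of Remark 2.

**Proposition 1.** *Let $\gamma_t=1/(\lambda\kappa t)$.*

*(i) Some instance satisfies the hypotheses of Theorem 1(a) with $B^2=\max\{G_{\max}^2,v/d\}$ and has $\Delta_{T+1}=v/(2\lambda dT)$, which does not grow with $d$.*

*(ii) Suppose the hypotheses of Theorem 1(a) hold and $\|g_t\|\le G_{\max}$ almost surely for all $t$. Then $\Delta_{T+1}\le G_{\max}^2/(2\lambda)$. If all workers follow the protocol, then also $\Delta_{T+1}\le2\mu G_{\max}^2/(\lambda^2T)$.*

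**Proof.** (i) In the example of Theorem 1(b), place $w_1$ on the first coordinate axis and use $F_t=\kappa\langle o_t^{(1)},e_1\rangle e_1$. The iterates stay on that axis. Thus $\mathbb E_t[F_t]=\kappa g_t\neq0$ almost surely, and $\|F_t\|\le\kappa\|o_t^{(1)}\|$, so the rule is resilient. The run is the one-dimensional case of that example, with variance $v/d$ in place of $v$.

(ii) The first bound follows from (4). For the second, Assumption 2 and the Cauchy–Schwarz inequality give

$$
\|F_1\|=\kappa\lambda\|w_2-w_1\|\le\kappa\|g_2-g_1\|\le2\kappa G_{\max}
$$

almost surely. In every step, the $n$ messages have an everywhere positive joint density. Hence $\|F\|\le2\kappa G_{\max}$ almost everywhere, and so $\|F_t\|\le2\kappa G_{\max}$ almost surely for all $t$. The last term of (6) is then at most $2\mu G_{\max}^2/\lambda^2$, and we sum as before. ∎

## Appendix B. The Upper Bound Without Assumption 1

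At the price of a larger constant, the upper bound needs no restriction on the gradients along the trajectory.

**Proposition 2.** *Under the hypotheses of Theorem 1(a), with Assumption 1 omitted,*

$$
\Delta_{T+1}\le Ke^{4\mu K}\left(\frac vT+\frac{\|g_1\|^2}{T^2}\right).
$$

**Proof.** If $\Delta_t$ is finite, then $\mathbb E\|g_t\|^2\le2\mu\Delta_t$ by (4), so (7) applies and $\Delta_{t+1}$ is finite. Thus (7) holds for all $t\le T$. Put $\Phi_t=t^2\Delta_{t+1}$. Then $\Phi_1\le K(v+\|g_1\|^2)$, and for $t\ge2$,

$$
\Phi_t\le\left(1+\frac{2\mu K}{(t-1)^2}\right)\Phi_{t-1}+Kv.
$$

Each factor in parentheses is at least $1$, and their product is at most $\exp\big(2\mu K\sum_{k\ge1}k^{-2}\big)\le e^{4\mu K}$. Unrolling the recursion gives $\Phi_T\le e^{4\mu K}K(Tv+\|g_1\|^2)$. ∎
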